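# Re-Learning a Learned Bloom Filter, and the Price of Discarding the Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

When the queries to a learned Bloom filter drift, the usual remedy is to learn a new function and rebuild the filter from the original keys. We ask how much information about the keys must be kept to make this possible, and obtain three results. (1) The tradeoff is exactly linear: keeping a $\theta$ fraction of the bits needed to store the key set recovers a $\theta$ fraction of the space saved by sandwiching, and no scheme recovers more. (2) The lower bound survives a vanishing rate of false negatives, and holds for learned functions described by a constant number of bits per key. (3) Algebraic structure can defeat it. For $m$ keys in a universe of size $m^{1+o(1)}$, one filter of $O(m)$ bits can be shrunk, without the keys, to the size of the optimal sandwich for any shallow decision tree or low-degree polynomial chosen later.

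## 1 Introduction

Kraska et al. [10] proposed placing a learned function in front of a Bloom filter, and Mitzenmacher [12] modeled this structure and improved it by sandwiching. A central point of [12] is that the benefit depends on the query distribution, so a change in the queries may call for a new function. That paper remarks, in its Section 3.3, that re-learning requires the original set to be stored somewhere.

It is not clear that this must be so. A new function might be trained on a small sample of the keys. The remaining task is to rebuild the filters around it, and filters use only a few hashed bits of each key. One might hope that longer fingerprints, or a better designed sketch, would be enough. To our knowledge this question has not been studied.

Informally, our setting is the following. We see $m$ keys from a universe of size $u$, write an *archive*, and discard the keys. Later we are handed a new query distribution and a good function for it. From the archive we must build as small a filter as we can. If the archive lists the keys, which takes about $m\log(u/m)$ bits, a sandwich saves some amount $\Delta$ per key over an ordinary filter. If the archive is an ordinary filter, we can keep using it and save nothing.

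We first show that nothing beats a mixture of these two extremes. In particular, an archive of $o(m\log(u/m))$ bits yields no saving, even when it is far larger than the filter being built. Second, we show that this does not depend on functions with enormous descriptions. For the running example of [12], one bit per key suffices. Third, we give a filter based on polynomials that obtains the entire saving from a small archive for certain structured functions. Some richness in the class of functions is therefore necessary for the lower bound.

## 2 Review: Sandwiched Learned Bloom Filters

### 2.1 Definition of the Data Structure

Let $\mathcal K$ be a set of $m$ keys in a universe $U$ of size $u$. Throughout, $m\to\infty$ and $u/m\to\infty$. Logarithms, entropy $H$, mutual information $I$, and divergence $\mathrm{KL}$ are in base 2. Fully random hash functions are free.

An *ordinary filter* with rate $\epsilon'$ holds up to $t$ keys in $t\log(1/\epsilon')+O(\log m)$ bits, essentially the optimum [4]. For example, take $\lceil m(1/\epsilon')^{t}\rceil$ shared random sets of density $\epsilon'$ and store the index of the first that contains the keys. If none does, accept everything. A non-key is accepted with probability at most $\epsilon'+e^{-m}$.

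We use the formulation of Vaidya et al. [19], which includes sandwiching as a special case. After thresholding, the learned function is a map $f:U\to\{1,\dots,k\}$. Region $f^{-1}(j)$ holds a fraction $p_j$ of the keys and receives a fraction $q_j$ of the queries. We fix distinct distributions $p,q$ with positive entries, and write
$$w_j=q_j/p_j,\qquad w_+=\max_j w_j,\qquad \Delta=\mathrm{KL}(p\|q).$$
We also fix a target false positive rate $0<\epsilon\le\min_j w_j$.

Give region $j$ an ordinary filter with rate $\epsilon_j=\epsilon/w_j$. The overall rate is $\sum_j q_j\epsilon_j=\epsilon$, and the number of bits per key is
$$\sum_j p_j\log(1/\epsilon_j)=\log(1/\epsilon)-\Delta. \tag{1}$$
For a binary function with false positive rate $F_p$ and false negative fraction $F_n<1-F_p$, we have $p=(1-F_n,F_n)$ and $q=(F_p,1-F_p)$. Then (1) is the size of the optimized sandwich of [12], whose initial filter has rate $\epsilon_1$ and whose backup filter has rate $\epsilon_2/\epsilon_1$.

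### 2.2 Related Bounds and Structures

Lower bounds are known for filters tuned to given key and query distributions [3], and for membership testers under general error measures [9]. In these results the builder has the keys when the distributions or error targets are known. This corresponds to one endpoint of our tradeoff.

Experiments confirm that learned filters suffer under changing workloads [18]. Structures that respond to such changes generally either return to the keys, as incrementally built stacked filters do [6], or adjust the rates of regions fixed in advance, as ElasticBF does [11].

The closest result in spirit is due to Bender et al. [2]. They show that, in large universes, a filter that corrects its false positives against adaptive queries needs $\Omega(\min\{m\log m,\,m\log\log u\})$ bits of total state. Our problem is different. There is one non-adaptive change of distribution, an ordinary filter remains valid, and the question is what it costs to do better.

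## 3 Re-Learning from an Archive

### 3.1 Defining the Problem

Call $(\mathcal K,f,\mathcal D)$ *admissible* if $\mathcal D$ is a distribution on $U$ and, for every $j$,
$$|\mathcal K\cap f^{-1}(j)|\le p_jm+m^{2/3},\qquad \mathcal D(f^{-1}(j))=q_j .$$

**Definition 1.** A *re-learning scheme* for a class $\mathcal F$ of functions consists of three procedures sharing a random string.

- The first maps $\mathcal K$ to an archive $M$ of $s$ bits.
- The second maps $(M,f,\mathcal D)$ to a filter $Z$ of $bm$ bits.
- The third maps $(Z,f,\mathcal D)$ to the set $S\subseteq U$ of accepted queries.

We require, uniformly over admissible triples with $f\in\mathcal F$,
$$\mathbf E\,\mathcal D(S\setminus\mathcal K)\le\epsilon+o(1),\qquad \mathbf E\,|\mathcal K\setminus S|=o(m).$$
The *saving* of the scheme is $\log(1/\epsilon)-b$.

The definition is deliberately generous. The function is supplied for free, computation is unlimited, a query may inspect all of $f$, and a few keys may be lost. Our constructions never lose a key, and they do not look at $\mathcal D$.

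### 3.2 The Tradeoff

For $c>0$, define
$$\Delta_c=\inf\{\mathrm{KL}(p'\|q):\ p'\text{ a distribution with }0<p'_j<2^cp_j\text{ for all }j\}.$$
Taking $p'$ on the segment between $p$ and $q$ shows that $\Delta_c<\Delta$ for every $c>0$, and that $\Delta_c=0$ when $c\ge\log w_+$.

**Theorem 2.** *Let $\theta\in[0,1]$, and consider archives of $s\le(\theta+o(1))\,m\log(u/m)$ bits.*

*(a) There is such a scheme for the class of all functions with saving $\theta\Delta-o(1)$ and no false negatives.*

*(b) For every $c>0$ there is a class $\mathcal F$, independent of $\theta$, with $\log|\mathcal F|\le cm+O(\log u)$, for which every such scheme has saving at most*
$$\theta\Delta+(1-\theta)\Delta_c+o(1).$$

*In particular, the optimal saving is $\theta\Delta\pm o(1)$, both for the class of all functions and for the class in (b) with $c=\log w_+$.*

**Proof of (a):** Use the shared randomness to mark each element of $U$ independently with probability $\theta$. The archive lists the marked keys and holds an ordinary filter with rate $\epsilon$ for the others. A set of at most $t=\theta m+m^{2/3}$ keys takes at most $t\log(eu/t)+1$ bits, so the archive has the stated size.

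To rebuild, copy the ordinary filter and apply the construction behind (1) to the marked keys. A query consults the part that matches its own mark. With probability $1-o(1)$, no set of keys to be stored exceeds its expected size by more than $m^{2/3}$. Otherwise we set a flag and accept everything. The false positive rate is at most $\epsilon+o(1)$, and
$$b=(1-\theta)\log(1/\epsilon)+\theta(\log(1/\epsilon)-\Delta)+o(1).\qquad\blacksquare$$

We prove (b) in Section 4. To see what it says, take $F_p=0.01$ and $F_n=0.5$, as in [12]. Then $\Delta\approx2.33$ and $w_+=1.98$, so we may take $c=1$. When $\log u=o(m)$, a function in $\mathcal F$ is named by an index of about one bit per key. With the keys in hand, it more than pays for itself. With an archive of any constant number of bits per key, it asymptotically saves nothing. Even for arbitrarily small $c>0$, recovering the full saving forces $\theta=1$.

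There is also a discontinuity at $F_n=0$. If the new function is promised to accept every key, we can archive an ordinary filter with rate $\epsilon/F_p$ and later use it as the initial filter. This saves $\log(1/F_p)$, which is the limit of $\Delta$ as $F_n\to0$. For any fixed $F_n>0$, Theorem 2 shows that the entire saving disappears.

## 4 Size of the Archive

The intuition for the lower bound is as follows. If the archive does not determine a key, it leaves many candidates, and a new function scatters these across all the regions. By choosing among the candidates, we can assemble a false key set that agrees with the archive but resembles a sample of *queries*. The filter must accept this set too, and the function is no help in representing it.

This is related to the spread lemma [1] and its proof by planting [13], which find a member of a well-spread family inside a random set. We need an exact exponential rate and tolerance to lost keys, so we give a direct argument.

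### 4.1 The Hard Instances

Let $N=\lfloor u/m\rfloor$. We may assume $u=mN$, by placing no keys or queries on the leftover elements. Split $U$ into blocks $U_1,\dots,U_m$ of size $N$, and let $\Omega=\prod_iU_i$. We identify a point of $\Omega$ with the set of its coordinates. The key set $X$ is uniform on $\Omega$.

A *random function* assigns each element of $U$ an independent label with law $p$, and $\mathbf E_f$ denotes expectation over such a function. Write $w(y)=w_{f(y)}$ and $w(S)=\sum_{y\in S}w(y)$.

Call $f$ *balanced* if each region $j$ has density within $m^{-1/3}/2$ of $p_j$. By Hoeffding's inequality, a random function is balanced with probability $1-o(1)$. For balanced $f$, the query distribution $\mathcal D_f$ picks $j$ according to $q$ and then a uniform element of region $j$. Thus $\mathcal D_f(y)=(1+o(1))w(y)/u$. For other $f$, let $\mathcal D_f$ be uniform.

Our class $\mathcal F$ will be a list of functions, a $1-o(1)$ fraction of them balanced. Draw $f$ uniformly from the list, independently of $X$. By Hoeffding's inequality again, $(X,f,\mathcal D_f)$ is admissible with probability $1-o(1)$. Since $w(X)/u\le w_+/N$ and $w(S)/u\le w_+$, every scheme for $\mathcal F$ satisfies
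$$\mathbf E\,[w(S)/u]\le\epsilon+o(1),\qquad \mathbf E\,|X\setminus S|=o(m). \tag{2}$$

### 4.2 Counting Filters

Let $\gamma\le1/2$ be the reciprocal of a positive integer, and let $\Gamma=2^{1+\gamma^{-3}}$. For $x\in\Omega$ and a distribution $\mu$ on $\Omega$, define
$$W_{f,S}(x)=\gamma^{|x\setminus S|}\prod_{i=1}^m w(x_i),$$
$$\Psi(\mu,f)=\max_{S\subseteq U}\Big\{-\log\mathbf E_{\mu}W_{f,S}(x)-\Gamma\,\mathbf E_{\mu}|x\setminus S|\Big\}.$$
The product is essentially the likelihood ratio of $x$ as a set of queries against $x$ as a set of keys. The terms involving $S$ account for lost keys.

As a maximum of convex functions, $\Psi$ is convex in $\mu$. Also $|\Psi|=O(m\log(1/\gamma))$, where the lower bound comes from taking $S=U$.

**Lemma 3.** *Fix $f$ and the scheme's random string, and let $\mu_M$ be the law of $X$ given the archive $M$. With expectations over $X$,*
$$bm\ \ge\ -m\,\mathbf E\log\big(w(S)/u+\gamma w_+\big)-\mathbf E\,\Psi(\mu_M,f)-\Gamma\,\mathbf E|X\setminus S|.$$

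**Proof:** Let $S_z$ be the set accepted by filter $z$, and let $a_z=(w(S_z)/u+\gamma w_+)^m$. Independence of the coordinates and the AM–GM inequality give
$$\mathbf E\,W_{f,S_z}(X)=\prod_i\frac1N\sum_{y\in U_i}w(y)\gamma^{\mathbf 1[y\notin S_z]}\le a_z .$$
Summing over the $2^{bm}$ filters, $\mathbf E[W_{f,S_Z}(X)/a_Z]\le2^{bm}$. Since $M$ determines $Z$, conditioning on $M$ and applying Jensen's inequality gives
$$\mathbf E\log\mathbf E_{\mu_M}W_{f,S_Z}-\mathbf E\log a_Z\le bm.$$
Finally, $\log\mathbf E_{\mu_M}W_{f,S_Z}\ge-\Psi(\mu_M,f)-\Gamma\,\mathbf E_{\mu_M}|x\setminus S_Z|$ by the definition of $\Psi$. $\blacksquare$

### 4.3 Tilting the Keys toward the Queries

We now bound $\Psi$ in terms of the entropy of $\mu$. Fix $p'$ as in the definition of $\Delta_c$, with $\Delta'=\mathrm{KL}(p'\|q)\le\Delta$, and put
$$G(\mu)=m\Delta'+(\Delta-\Delta')\,\frac{m\log N-H(\mu)}{(1-\gamma)\log N}.$$
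Below, $o(m)$ terms are for fixed $p'$ and $\gamma$, and are uniform in $\mu$. The constant $C$ depends only on $p$ and $p'$. A subscript $i$ on a distribution denotes its $i$th marginal.

**Lemma 4.** *For $N$ sufficiently large and every $\mu$, there are distributions $\rho_f$ on $\Omega$, one for each $f$, such that*

1. *$\rho_f(x)\le2^{cm}\mu(x)$ for all $f$ and $x$;*
2. *$\mathbf E_f\big[\mathrm{KL}(\rho_f\|\mu)-\mathbf E_{\rho_f}\log W_{f,U}\big]\le G(\mu)+o(m)$;*
3. *$\mathbf E_f\,\mathrm{KL}(\rho_{f,i}\|\mu_i)\le C/\gamma$ for every $i$.*

**Proof:** Let $v_j=p'_j/p_j$ and $v(y)=v_{f(y)}$. We generate $x_1,\dots,x_m$ in order.

At step $i$, let $\pi=\mu(\cdot\mid x_1,\dots,x_{i-1})$ be the conditional law of the next coordinate. Order $U_i$ so that $\pi_1\ge\dots\ge\pi_N$, breaking ties by a fixed rule, and set $\pi_{N+1}=0$. With probability $r(\pi_r-\pi_{r+1})$, let the candidate list $Y_i$ be the first $r$ elements. These probabilities sum to one, and a uniform element of $Y_i$ has law $\pi$.

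Let $\bar v$ be the average of $v$ on $Y_i$. If $|Y_i|\ge N^\gamma$ and $\bar v\ge2^{-c}\max_jv_j$, put $\ell_i(y)=v(y)/\bar v$. Otherwise put $\ell_i(y)=1$. Choose $x_i=y\in Y_i$ with probability $\ell_i(y)/|Y_i|$. Let $\rho_f$ be the law of the output.

Consider the process that always uses $\ell_i=1$, whose output has law $\mu$. Relative to it, the transcript $(Y_1,x_1,\dots,Y_m,x_m)$ has likelihood ratio $\prod_i\ell_i(x_i)\le2^{cm}$. This proves part 1.

Now let $f$ be random. Let $f_i$ be its restriction to $U_i$, and let $P_i$ be the transcript up to and including $Y_i$. Then $f_i$ is independent of $(P_i,f_{<i})$. Given $P_i$, the values $\ell_i(y)$ for $y\in Y_i$ are exchangeable and average to one, so each has mean one. Hence $x_i$ is *exactly uniform* on $Y_i$ given $P_i$. It follows that $\mathbf E_f\rho_f=\mu$.

*Part 2.* By data processing, the left side is at most $\sum_i\mathbf E\log(\ell_i(x_i)/w(x_i))$. Condition the $i$th term on $P_i$.

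If $|Y_i|<N^\gamma$, the term equals $-\sum_jp_j\log w_j=\Delta$. Otherwise, by Chebyshev's inequality, the label frequencies on $Y_i$ tend to $p$ in probability, uniformly over such lists. In particular $\bar v$ tends to 1, so the condition on $\bar v$ holds with probability $1-o(1)$. The logarithm is bounded, so the term is
$$\sum_jp_jv_j\log(v_j/w_j)+o(1)=\Delta'+o(1).$$

It remains to count the short lists. Let $\alpha$ be the $\pi$-mass of the first $\lfloor N^\gamma\rfloor$ elements. A short list lies among these elements, so it occurs with probability at most $\alpha$. Moreover,
$$H(\pi)\le1+\alpha\gamma\log N+(1-\alpha)\log N,\quad\text{so}\quad \alpha\le\frac{\log N-H(\pi)+1}{(1-\gamma)\log N}.$$
Since $x$ has law $\mu$, the chain rule bounds the expected number of short lists by $(m\log N-H(\mu)+m)/((1-\gamma)\log N)$. Part 2 follows.

*Part 3.* The left side is $I(V;f)$, where $V=x_i$. We prove a strong data processing inequality for a single step $t$, and then sum over the steps in the usual way (see [16]).

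Condition on $P_t$, and let $r=|Y_t|$. Then $V$ and $f_t$ are independent given $x_t$. Given $x_t=y$, the law of $f_t$ has density $\ell_t(y)$ with respect to its prior. If $\lambda$ is the law of $x_t$ given a value of $V$, then the density of $f_t$ given that value is
$$1+\sum_{y\in Y_t}(\lambda(y)-1/r)\,\ell_t(y).$$
The sum vanishes when $r<N^\gamma$. In all cases its absolute value is at most $\big|\sum_y(\lambda(y)-1/r)v(y)\big|/\min_jv_j$. The coefficients sum to zero and the $v(y)$ are independent and identically distributed. So the $\chi^2$ divergence from the prior is at most
$$C_0\sum_y(\lambda(y)-1/r)^2,\qquad C_0=\mathrm{Var}(v(y))/(\min_jv_j)^2 .$$

Let $\varphi(z)=z\ln(rz)-z+1/r$. Both $\varphi$ and $\varphi'$ vanish at $1/r$, and $\varphi''(z)=1/z$ is decreasing. By Taylor's formula with integral remainder, $\varphi(z)/(z-1/r)^2$ is decreasing. Its value at $z=1$ is at least $\ln r-1$. Summing over $y$, for $r\ge3$ we get
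$$\sum_y(\lambda(y)-1/r)^2\le\frac{\sum_y\lambda(y)\ln(r\lambda(y))}{\ln r-1}.$$
Divergence in nats is at most $\chi^2$ divergence. Averaging over $V$ and $P_t$ therefore gives
$$I(V;f_t\mid P_t)\le\eta\,I(V;x_t\mid P_t),\qquad \eta=\frac{C_0}{\gamma\ln N-1}.$$

Recall that $f_t$ is independent of $(P_t,f_{<t})$. Also, given $P_t$, the pair $(V,f_t)$ is independent of $f_{<t}$. Thus
$$I(V;f_t\mid f_{<t})\le I(V,P_t,f_{<t};f_t)=I(V;f_t\mid P_t).$$
Two applications of the chain rule now give
$$I(V;f)\le\eta\sum_tI(V;x_t\mid P_t)\le\eta H(V)\le\eta\log N\le2C_0/\gamma$$
for large $N$. $\blacksquare$

### 4.4 Size of the Learned Function

A random function takes $\Theta(u)$ bits to describe. To obtain a small class, we first replace $\mu$ by a sample, as in importance sampling [5]. We then take a union bound over all samples, as in Newman's theorem [14]. Let $T=\lceil2^{cm}\rceil u^2$.

**Lemma 5.** *Let $\hat\mu$ be the empirical distribution of $T$ independent draws from $\mu$. Then*
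$$\mathbf E_f\,\mathbf E_{\hat\mu}\Psi(\hat\mu,f)\le G(\mu)+C\gamma m+o(m).$$

**Proof:** Fix $f$. Write $\hat{\mathbf E}$ for the average over the sample, and let $L=\rho_f/\mu$ and $\bar L=\hat{\mathbf E}L$. For every $S$, the log-sum inequality gives
$$-\bar L\log\hat{\mathbf E}W_{f,S}\le\hat{\mathbf E}\big[L\log(L/W_{f,S})\big]-\bar L\log\bar L.$$
We have $-\bar L\log\bar L\le2|\bar L-1|$ and $|\log\hat{\mathbf E}W_{f,S}|=O(m)$. Therefore
$$-\log\hat{\mathbf E}W_{f,S}\le\hat{\mathbf E}\big[L\log(L/W_{f,U})\big]+\log(1/\gamma)\,\hat{\mathbf E}\big[L\,|x\setminus S|\big]+O(m)\,|\bar L-1|.$$

By part 1 of Lemma 4, $\mathbf E_\mu L^2\le2^{cm}$. So each of the averages $\bar L$, $\hat{\mathbf E}[L\,\mathbf 1[y\in x]]$ and $\hat{\mathbf E}\,\mathbf 1[y\in x]$ has standard deviation at most $1/u$.

Now write $|x\setminus S|=\sum_{y\notin S}\mathbf 1[y\in x]$, and replace all these averages by their means. For every $S$ at once, the error is at most $O(m)|\bar L-1|$ plus a constant times the sum of the absolute deviations over all $y\in U$. Its expectation is $O(1)$. With $\bar S=U\setminus S$, we obtain
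$$\mathbf E_{\hat\mu}\Psi(\hat\mu,f)\le\mathrm{KL}(\rho_f\|\mu)-\mathbf E_{\rho_f}\log W_{f,U}+\max_S\sum_i\Big(\log(1/\gamma)\rho_{f,i}(\bar S)-\Gamma\mu_i(\bar S)\Big)+O(1).$$

Apply the variational inequality $\mathbf E_\rho g\le\mathrm{KL}(\rho\|\nu)+\log\mathbf E_\nu2^g$ with $g=\gamma^{-3}\mathbf 1_{\bar S}$. Since $\log(1+z)\le2z$,
$$\gamma^{-3}\rho_{f,i}(\bar S)\le\mathrm{KL}(\rho_{f,i}\|\mu_i)+\Gamma\mu_i(\bar S).$$
Multiplying by $\gamma^2$ and using $\log(1/\gamma)\le1/\gamma$ bounds the maximum above by $\gamma^2\sum_i\mathrm{KL}(\rho_{f,i}\|\mu_i)$. Averaging over $f$ and using parts 2 and 3 of Lemma 4 finishes the proof. $\blacksquare$

**Proof of Theorem 2(b):** Let $\mathcal F$ be a list of $Tu^4$ independent random functions, so that $\log|\mathcal F|\le cm+6\log u+1$.

Consider any $\gamma\in\{1/2,1/3,\dots,1/m\}$ and any empirical distribution $\hat\mu$ of $T$ points. There are at most $mu^{mT}$ such pairs, and $|\Psi|=O(m\log m)$ for each. By Hoeffding's inequality, the average of $\Psi(\hat\mu,f)$ over $\mathcal F$ exceeds $\mathbf E_f\Psi(\hat\mu,f)+1$ with probability
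$$\exp\big(-\Omega(Tu^4/(m\log m)^2)\big).$$
With probability $1-o(1)$ this happens for no pair. By Markov's inequality, with probability $1-o(1)$ a $1-o(1)$ fraction of the list is balanced. Fix a list with both properties.

For any fixed $\gamma$ and every $\mu$, convexity gives $\Psi(\mu,f)\le\mathbf E_{\hat\mu}\Psi(\hat\mu,f)$. Lemma 5 then yields
$$\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\Psi(\mu,f)\le G(\mu)+C\gamma m+o(m). \tag{3}$$

Take any scheme for $\mathcal F$. The distribution $\mu_M$ does not depend on $f$, because the archive is written first. We may therefore apply (3) to it. For each value of the random string,
$$\mathbf E[m\log N-H(\mu_M)]=I(X;M)\le s\le(\theta+o(1))\,m\log N.$$
Average Lemma 3 over $f\in\mathcal F$ and the random string, and use (2), (3) and Jensen's inequality. This gives
$$\log(1/\epsilon)-b\le\log\Big(1+\frac{\gamma w_+}{\epsilon}\Big)+\Delta'+\frac{\theta(\Delta-\Delta')}{1-\gamma}+C\gamma+o(1).$$
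Take the limit superior, let $\gamma\to0$, and finally let $\Delta'\to\Delta_c$. $\blacksquare$

## 5 Re-Learning with Polynomials

One might expect the lower bound to hold for any class that splits large sets of candidates evenly, such as parities of the bits of a key. Here we show that it does not.

Let $U=\mathbb F_2^n$. Say that $f$ has *degree at most $\kappa$* if the indicator of each region is a polynomial over $\mathbb F_2$ of degree at most $\kappa$. This includes every decision tree of depth $\kappa$, even one whose nodes test parities.

**Theorem 6.** *Suppose that $\kappa\ge1$, that $\kappa^2\log(nu/m)=o(n)$, and that $\epsilon_j=2^{-a_j}$ for integers $a_j\ge0$. Let $a=\max_ja_j$. The functions of degree at most $\kappa$ have a re-learning scheme with an archive of $(a+o(1))m$ bits, saving $\Delta-o(1)$, and no false negatives.*

The archive is thus no larger, to first order, than one ordinary filter with the smallest of the rates $\epsilon_j$. For example, if $u/m$ is polylogarithmic in $m$, the theorem covers trees of any depth $o(\sqrt{n/\log n})$.

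Following Dietzfelbinger and Pagh [7] and Porat [17], we store a solution of a linear system saying that each key maps to its fingerprint. The new ingredient is to take the solution from a space of polynomials whose dimension barely grows when the degree rises by $\kappa$. A solution can then be cut along the regions of $f$ with almost no increase in total size.

### 5.1 Dimensions of Polynomial Spaces

Let $B(t)=\sum_{i\le t}\binom ni$, and let $d$ be the largest integer with $B(d)\le m/n^3$. This exists because the hypothesis gives $m=2^{n-o(n)}$. For $Y\subseteq U$, let $r_t(Y)$ be the dimension of the space of polynomials of degree at most $t$, viewed as functions on $Y$.

The first half of the next proof is a standard argument about Hilbert functions; see [15] for related inequalities.

**Lemma 7.** *Uniformly over $Y\subseteq U$, we have $r_{d+\kappa}(Y)\le(1+o(1))\,r_d(Y)$.*

**Proof:** Order the multilinear monomials $x^I$ by $|I|$, and then by $\sum_{i\in I}2^i$. Call a monomial *standard* if, on $Y$, it is not a linear combination of earlier ones. Then $r_t(Y)$ counts the standard monomials of degree at most $t$.

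If $J$ precedes $I$ and $i\notin I$, then $J\cup\{i\}$ precedes $I\cup\{i\}$. Multiplying a dependence by $x_i$ therefore shows that the standard monomials are closed under taking subsets. By double counting, the fraction of degree-$t$ monomials that are standard is nonincreasing in $t$. Hence $r_t(Y)/B(t)$ is nonincreasing, and it suffices to prove $B(d+\kappa)/B(d)\to1$.

Since $B(d+1)>m/n^3$, Hoeffding's inequality gives
$$n/2-d\le1+\sqrt{(n/2)\ln(n^3u/m)}=o(n/\kappa).$$
Fix a positive integer $A$. As $\kappa^2=o(n)$, for $d-A\kappa\le i\le n$ we have
$$\binom n{i-1}\Big/\binom ni=\frac{i}{n-i+1}\ge1-o(1/\kappa).$$
So for large $n$ and $d\le t<d+\kappa$, each of the last $A\kappa$ terms of $B(t)$ is at least $\frac12\binom n{t+1}$. Thus $B(t+1)/B(t)\le1+2/(A\kappa)$, and $B(d+\kappa)/B(d)\le e^{2/A}$. Since $A$ is arbitrary, the lemma follows. $\blacksquare$

### 5.2 Building and Splitting the Filter

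**Proof of Theorem 6:** Write $r=r_d$. Let $\phi(y)$ be the nonzero vector of values at $y$ of all monomials of degree at most $d$. Then $r(Y)$ is the rank of $\phi(Y)$.

*Grouping the keys.* We use the familiar greedy decomposition of a matroid by density. While keys remain, remove a nonempty subset $\mathcal K_t$ of them that maximizes $J_t=|\mathcal K_t|/r(\mathcal K_t)$. Let
$$C_t=\{y\in U:\phi(y)\in\operatorname{span}\phi(\mathcal K_t)\},\qquad R_t=r(C_t)=r(\mathcal K_t).$$
Maximality gives
$$|Y|\le J_t\,r(Y)\quad\text{for all }Y\subseteq\mathcal K_t. \tag{4}$$
It also shows that no key removed later lies in $C_t$. So for a key in $\mathcal K_t$, the first of $C_1,C_2,\dots$ that contains it is $C_t$.

If $m_t$ keys remain before step $t$, then $J_t\ge m_t/B(d)$. Hence
$$\sum_tR_t\le B(d)\sum_t\frac{|\mathcal K_t|}{m_t}\le B(d)(1+\ln m)=O(m/n^2).$$
Put $h_t=\lceil J_t\rceil+2n$, so that $\sum_th_tR_t=m+o(m)$. Each $C_t$ is specified by $R_t$ keys. All the $C_t$ and $h_t$ therefore fit in $o(m)$ bits, which we include in both the archive and the filter.

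*The archive.* The shared randomness gives each $y\in U$ a uniform vector $g_t(y)\in\mathbb F_2^{h_t}$ for each $t$, and independent uniform fingerprint bits $\sigma_1(y),\dots,\sigma_a(y)$. We claim that, with probability $1-o(1)$, for every $t$ the vectors $g_t(x)\otimes\phi(x)$ with $x\in\mathcal K_t$ are linearly independent. This is a randomized analogue of matroid partitioning [8].

The vectors indexed by a nonempty $Y\subseteq\mathcal K_t$ sum to zero with probability $2^{-h_tr(Y)}$. A subset of rank $z$ is specified by a basis and a choice among the keys of $\mathcal K_t$ in its span. By (4), there are at most $2^{nz}2^{J_tz}$ such subsets. The probability of a dependence is thus at most $\sum_{z\ge1}2^{-nz}\le2/u$ for each $t$, and at most $2m/u=o(1)$ overall. In that event we set a flag and accept everything.

Otherwise, for each $t$ and each $i\le a$, there is a vector $Q_{t,i}$ of $h_t$ polynomials of degree at most $d$ such that
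$$\langle g_t(x),Q_{t,i}(x)\rangle=\sigma_i(x)\quad\text{for all }x\in\mathcal K_t. \tag{5}$$
Take the lexicographically first solution, and archive its restriction to $C_t$ in $h_tR_t$ bits. The total is $(a+o(1))m$.

*Rebuilding.* Given $f$, let $R_{t,j}=r(C_t\cap f^{-1}(j))$. For each $t$ and $j$, keep only the restrictions of $Q_{t,1},\dots,Q_{t,a_j}$ to $C_t\cap f^{-1}(j)$. In a basis determined by $C_t$ and $f$, these take $a_jh_tR_{t,j}$ bits.

A query $y$ finds the first $C_t$ containing it, and is rejected if there is none. It is accepted if the equation in (5) holds at $y$ for all $i\le a_{f(y)}$. Every key is accepted. The fingerprint of a non-key is independent of everything else in this test, so a non-key in region $j$ is accepted with probability at most $\epsilon_j+o(1)$.

*The size.* Multiplying polynomials of degree at most $d$ by the indicator of a region gives polynomials of degree at most $d+\kappa$. Different regions give disjoint supports. By Lemma 7,
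$$\sum_jR_{t,j}\le r_{d+\kappa}(C_t)\le(1+o(1))R_t .$$
Writing $A_j=\sum_th_tR_{t,j}$, we get $\sum_jA_j\le m+o(m)$. On the other hand, (4) gives
$$A_j\ge\sum_tJ_t\,r(\mathcal K_t\cap f^{-1}(j))\ge|\mathcal K\cap f^{-1}(j)|.$$
These lower bounds already sum to $m$, so each is tight to within $o(m)$. On an admissible instance, the filter therefore has
$$\sum_ja_jA_j+o(m)\le m\sum_jp_ja_j+o(m)$$
bits. By (1), the saving is $\Delta-o(1)$. $\blacksquare$

## 6 Conclusion

We have determined how much must be remembered about a set in order to re-learn a filter for it. For general learned functions, the remark in [12] that the keys must be kept holds in an exact quantitative form. The fraction of the saving one can recover equals the fraction of the key set one can afford to store. An application that plans to re-learn should include this storage when it compares a learned filter with an ordinary one.

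Our results concern space and not running time. The hard class in Theorem 2 comes from the probabilistic method, and Theorem 6 requires $u=m^{1+o(1)}$. We do not know whether some class of functions described by $o(m)$ bits already forces the linear tradeoff. Theorem 6 shows that a proof for all $u/m\to\infty$ could not rest on pairwise independence alone, and it suggests looking for other classes whose filters can be split without the keys.
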